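# Multi-study Boosting with Trees: When Merging Is Ensembling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction model can be trained on several studies by merging them or by averaging study-specific models. For linear learners, ensembling wins once between-study heterogeneity passes a transition point. We show that tree learners behave differently when the predictors carry weak Gaussian batch effects. Our first result holds for any translation-equivariant tree method and assumes no outcome model. Up to an explicit remainder, the merged fit and the equal-weight ensemble disagree on a new study no more than the merged and study-specific fits disagree on the training studies. We then prove that boosting with trees of depth two or more, run on the merged data without study labels, has a transition in the number of iterations. Before it, the studies are weighted by sample size. After it, the prediction for a new study is asymptotically that of the equal-weight ensemble, however large the heterogeneity, and ordinary validation selects this regime. Finally, a learner that is consistent for the merged regression function does asymptotically no better on a new study than the true regression function of a single training study.

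**Keywords:** multi-study learning, boosting, regression trees, batch effects, domain generalization.

## 1. Introduction

Studies that record the same outcome and predictors usually differ in two ways. The relationship between predictors and outcome varies from one study to the next. The measurements also carry batch effects, which are commonly modeled as study-specific Gaussian shifts of each predictor (Johnson, Li and Rabinovic, 2007). A model intended for a future study should average out the first kind of variation without being misled by the second.

Patil and Parmigiani (2018) compared two strategies: fit one model to the merged data, or fit one model per study and combine the predictions. Under a mixed effects model, Guan, Parmigiani and Patil (2019) derived the level of heterogeneity above which ensembling is better for least squares and ridge regression. Shyr, Sur, Parmigiani and Patil (2022) extended this transition point to boosting with linear learners. They attribute the advantage of ensembling to the merged fit ignoring heterogeneity. From simulations with trees of depth two, they suggest that the linear theory may sometimes serve as a proxy for boosted trees. Ramchandran and Mukherjee (2021, 2026) analyze least squares, ridge regression and centered random forests under covariate shift. Their outcome model is common to all studies, and their trees do not adapt to the outcome. We know of no theoretical comparison of the two strategies for adaptive trees under heterogeneous effects.

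Trees can be made to account for studies explicitly, through random effects (Sigrist, 2022) or through a classifier of study membership (McCoy et al., 2026). Ignoring the study structure has known drawbacks (Zhu et al., 2025; Ye et al., 2026). Nevertheless, flexible models trained on merged data are hard to beat in domain generalization benchmarks (Gulrajani and Lopez-Paz, 2021). Two further antecedents of our work are the observation that sample weights lose their effect as a flexible model is trained (Byrd and Lipton, 2019), and the modeling of distribution shift by many small random perturbations (Jeong and Rothenhäusler, 2024).

We show that a merged tree model can carry out the ensembling by itself. Let $\rho$ be the variance of the batch effect on one predictor. Recognizing the training studies requires a model of size about $\rho^{-1/2}$, where size is the sum of the absolute leaf values. Responding nonlinearly to the batch effects requires size about $\rho^{-1}$. Between these scales, a model can fit every study separately and is forced to average the separate fits on a new study (Theorem 1). Boosting enters this range after about $1/\rho$ units of training (Theorem 2). Far beyond it, the averaging is lost (Theorem 3). With $K$ studies in proportions $\pi_k$, the effective number of studies used by merging is $1/\sum_k\pi_k^2$, $K$ and at most $1$ in the three regimes.

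## 2. Methods

### 2.1 Multi-study setup

The training studies are indexed by $k=1,\dots,K$ and the test study by $0$. Study $k$ has size $n_k$. Put $N=\sum_{k=1}^Kn_k$ and $\pi_k=n_k/N$. Individual $i$ in study $k$ has true predictors $Z_{ik}\in\mathbb R^p$, which are recorded as

$$X_{ik}=Z_{ik}+\mu_k,\qquad \mu_0,\dots,\mu_K\ \text{i.i.d. } N(0,\rho I_p). \tag{1}$$

Let $\mathcal D$ collect the true predictors, outcomes and random effects of the training studies, together with any randomization used by the learner. The batch effects $\mu_k$ are independent of $\mathcal D$. A test individual has $X_0=Z_0+\mu_0$, where $Z_0\sim P$ is independent of everything else. No data from the test study are used in training. Throughout, $L\ge1$ is a fixed constant.

**Assumption 1.** There is a latent variable $\xi$ given which the coordinates of $Z_0$ are independent. Each conditional density $q$ is positive and twice continuously differentiable, with $\int (q'/q)^4q\le L$ and $\int(q''/q)^2q\le L$.

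This allows strong dependence. For example, it holds for an arbitrary random vector plus independent $N(0,cI_p)$ noise, and hence for any normal law whose covariance eigenvalues are bounded below.

Theorem 1 requires no assumption on the outcomes. For Theorems 2 and 3 we use the mixed effects model of Shyr et al. (2022), with basis functions $h=(h_1,\dots,h_Q)^T$ for the random effects:

$$Y_{ik}=f_k(Z_{ik})+\epsilon_{ik},\qquad f_k=f+h^T\gamma_k. \tag{2}$$

The $\gamma_k$ are i.i.d. with mean zero and covariance $G$. The errors are i.i.d. with mean zero and variance $\sigma^2_\epsilon$, and $Z_{ik}\sim P_k$. All these variables are mutually independent. The test outcome $Y_0$ follows (2) with its own $\gamma_0$.

### 2.2 Sums of trees

A *box of order $d$* is an intersection of at most $d$ sets of the form $\{x_j\le t\}$ or $\{x_j>t\}$. The *variation* $V_d(F)$ is the infimum of the total mass $|\nu|$ over representations $F=\int 1_A\,d\nu(A)$, where $\nu$ is a signed measure on boxes of order $d$. For a sum of trees of depth at most $d$, it is at most the sum of the absolute leaf values. We always have $\sup|F|\le V_d(F)$. Functions with finite $V_1$ are additive, with components of bounded variation.

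**Assumption 2.** Model (2) holds with $V_1(f)<\infty$ and $V_1(h_1),\dots,V_1(h_Q)\le L$. For all $j$ and $k$, we have $EZ_{0j}^2\le L$, $\pi_k\ge 1/L$ and $1/L\le dP_k/dP\le L$.

The last condition allows, for instance, different subtype proportions in different studies.

Write $\hat F^{\rm Merge}$ for the merged fit and $\hat F_k$ for the fit to study $k$. Put $\hat F^{\rm Ens}=K^{-1}\sum_k\hat F_k$ and $\bar\mu=K^{-1}\sum_{k=1}^K\mu_k$. We use the following invariance condition.

> **(I)** The function $\hat F^{\rm Merge}(\cdot+\bar\mu)$ is determined by $\mathcal D$ and the contrasts $(\mu_k-\bar\mu)_{k=1}^K$. Each $\hat F_k(\cdot+\mu_k)$ is determined by $\mathcal D$.

Condition (I) holds for every *translation-equivariant* learner, meaning one whose fit is shifted by $b$ when all its training predictors are shifted by $b$. CART, random forests and gradient tree boosting have this property, under any loss and also when tuned by cross-validation.

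### 2.3 Boosting with trees

Let $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ be the inner product and norm obtained by averaging over the merged sample. Fix a depth $d\ge2$, a leaf penalty $\lambda>0$ and a learning rate $\eta\in(0,1]$. For residuals $r$ and a tree with leaves $A$, define the fitted tree and its gain by

$$g=\sum_A\frac{\langle r,1_A\rangle_N}{\|1_A\|_N^2+\lambda}\,1_A,\qquad \Gamma=\sum_A\frac{\langle r,1_A\rangle_N^2}{\|1_A\|_N^2+\lambda}.$$

Algorithm 1 is gradient boosting (Friedman, 2001) with these ridge-penalized leaves (Chen and Guestrin, 2016).

> **Algorithm 1.** $\ell_2$ boosting with trees.
>
> 1. Set $\hat F_{(0)}=0$.
> 2. For $m=0,\dots,M-1$, compute $r_m=Y-\hat F_{(m)}(X)$. Choose a tree of depth at most $d$ by one of the following rules, the same at every iteration.
>    - *Best tree:* maximize the gain.
>    - *Random root:* draw $j$ uniformly from $\{1,\dots,p\}$. Split the root on $x_j$ at the sample mean $\bar X_j$ plus an independent standard Cauchy variable. Maximize the gain among trees with this root.
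>
>    Call the fitted tree $g_m$ and its gain $\Gamma_m$. Set $\hat F_{(m+1)}=\hat F_{(m)}+\eta g_m$.

Optimized thresholds are placed at observed values, and ties are broken by the indices of predictors and observations. The algorithm is then translation equivariant. For $d=2$, the random root rule needs only two ordinary split searches per iteration.

We measure the amount of training by $T=\eta M$. Step 1 in the proof of Theorem 2 shows that

$$V_d(\hat F_{(m)})\le(2^dT/\lambda)^{1/2}\,\|Y\|_N\qquad(m\le M), \tag{3}$$

no matter how the splits are chosen.

### 2.4 Performance comparison

For a random variable, $\|\cdot\|$ denotes the root mean square over all sources of randomness. For a random function $H$, put

$$\|H\|_{(k)}=\|H(Z_0+\mu_k)\|,\qquad k=0,\dots,K.$$

This evaluates $H$ on a new individual from $P$ who is measured in study $k$.

Under (2), let $\sigma_\gamma^2=E[h(Z_0)^TGh(Z_0)]$. The mean squared prediction error of a fit $\hat F$ on the test study is

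$$E(Y_0-\hat F(X_0))^2=\sigma_\epsilon^2+\sigma_\gamma^2+\mathcal E(\hat F),\qquad \mathcal E(\hat F)=\|\hat F(X_0)-f(Z_0)\|^2 .$$

We compare learners by the excess error $\mathcal E$. Two reference functions are the *pooled* and the *equal-weight* averages

$$f_\pi=\sum_k\pi_kf_k,\qquad \bar f=\frac1K\sum_kf_k .$$

Their squared distances from $f$ at $Z_0$ are $\sigma_\gamma^2\sum_k\pi_k^2$ and $\sigma^2_\gamma/K$. For least squares with equal normalized Gram matrices, merging produces the first weighting and ensembling the second.

## 3. Results

All proofs are collected in the appendix.

### 3.1 General tree learners

**Theorem 1.** *Suppose that (1), Assumption 1 and condition (I) hold. Suppose also that $\hat F^{\rm Merge},\hat F_1,\dots,\hat F_K$ all have $V_d\le B$, where $B$ is a function of $\mathcal D$. Put*

$$\Delta=d^2\,\|B\|\,\rho\log(2p),\qquad s=\max_{1\le k\le K}\max\big\{\|\hat F^{\rm Merge}\|_{(k)},\ \|\hat F_k\|_{(k)}\big\}.$$

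*Then, with $C$ depending only on $L$,*

$$\big\|\hat F^{\rm Merge}-\hat F^{\rm Ens}\big\|_{(0)}\ \le\ \frac1K\sum_{k=1}^K\big\|\hat F^{\rm Merge}-\hat F_k\big\|_{(k)}+C\big(\Delta+\sqrt{s\Delta}\big).$$

The left side concerns a study that has never been observed. The sum on the right concerns only the training studies. When $P_k=P$, its terms can be assessed on held-out predictors, without outcomes. The ensemble weights are equal whatever the study sizes. By (3), the remainder is small for tree boosting of fixed depth whenever $T\ll(\rho\log p)^{-2}$, including boosting with the usual top-down splits.

The proof has two ingredients. A sum of trees with $B\rho\log p$ small is nearly affine in the batch effect, so its average behavior over the training studies equals its behavior at $\bar\mu$. Moreover, $\mu_0-\bar\mu$ is independent of everything an equivariant learner can use, so the fit barely distinguishes $\mu_0$ from $\bar\mu$. This remains true when the two vectors are far apart, as they are when $p\rho\to\infty$.

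The restriction on $B$ is sharp up to the logarithm.

**Proposition 1.** *Let $K=d=2$, $P=N(0,I_p)$, $\rho\le1$ and $p\rho\to\infty$. There are fits satisfying (I) with $V_2\le C/\rho$ such that $\|\hat F^{\rm Merge}-\hat F_k\|_{(k)}\to0$ for $k=1,2$, while $\|\hat F^{\rm Merge}-\hat F^{\rm Ens}\|_{(0)}\to1$.*

For quadratic fits there is an analogue with batch effects of any size and unequal covariances. It applies, for example, to component-wise boosting on the predictors and their pairwise products, after centering at the merged mean. Write ${\rm Var}_k(H)$ for the variance of $H(Z+\mu_k)$ over a new $Z\sim P_k$ alone, where $P_0=P$.

**Proposition 2.** *Let $P_k=N(0,\Sigma_k)$ for $k=0,\dots,K$, with all eigenvalues in $[1/L,L]$. Suppose that (1) and (I) hold, $\hat F^{\rm Merge}$ is a polynomial of degree at most two, and the $\hat F_k$ are affine. Then, for every $\rho\ge0$ and with $C$ depending only on $L$,*

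$$E\,{\rm Var}_0\big(\hat F^{\rm Merge}-\hat F^{\rm Ens}\big)\le \frac{C(1+\rho)}K\sum_{k=1}^KE\,{\rm Var}_k\big(\hat F^{\rm Merge}-\hat F_k\big).$$

### 3.2 Boosting with trees

Theorem 1 does not say whether a merged learner will fit each study separately. The next result shows that boosting does so, and when. Put

$$S^2=V_1(f)^2+{\rm tr}(G)+\sigma_\epsilon^2,\qquad \ell=\log(3Np),\qquad e_T=\sqrt{T\ell^3/N}+\iota\sqrt\eta,$$

where $\iota=0$ for the best tree rule and $\iota=1$ for the random root rule.

**Theorem 2.** *Suppose that (1) and Assumptions 1 and 2 hold, with $0\le\rho\le1$ and $1\le T\le N/\ell^3$. Run Algorithm 1 on the merged data. There are $C,\kappa>0$, depending only on $L,K,Q,d,\lambda$, for which the following statements hold.*

*(a) (Pooling.) If $P_k=P$ for all $k$ and $T\rho\ell^2\le1$, then*

$$\big\|\hat F_{(M)}(X_0)-f_\pi(Z_0)\big\|^2\le CS^2\Big\{T^{-\kappa}+\ell\sqrt{T\rho}+e_T\Big\}.$$

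*(b) (Ensembling.) If $p\rho\ge1$ and $\rho^{-1}\le T\le(\rho\ell)^{-2}$, then*

$$\big\|\hat F_{(M)}(X_0)-\bar f(Z_0)\big\|^2\le CS^2\Big\{(T\rho)^{-\kappa}+\frac1{p\rho}+\ell\rho\sqrt T+e_T\Big\}.$$

*(c) (Validation.) Let $\hat M\in\{0,\dots,M\}$ minimize the squared error on a validation sample of $n_k$ further individuals from each training study. Under the conditions of (b), its bound also holds for $\hat F_{(\hat M)}$.*

Neither the algorithm nor the validation step uses study labels. In the next statement, the ensemble averages the outputs of Algorithm 1 on the separate studies, run with the same $\eta$ and $M$.

**Corollary 1.** *Consider a sequence of models satisfying (1) and Assumptions 1 and 2, with $L,K,Q,d,\lambda$ and the $\pi_k$ fixed. Suppose that $0<S^2=O(\sigma_\gamma^2)$, $\iota\eta\to0$, and*

$$\rho\ell^2\to0,\qquad p\rho\to\infty,\qquad N\rho/\ell^3\to\infty .$$

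*(a) If $P_k=P$ for all $k$ and $1\ll T\ll(\rho\ell^2)^{-1}$, then $\mathcal E(\hat F^{\rm Merge})/\sigma_\gamma^2\to\sum_k\pi_k^2$.*

*(b) If $\rho^{-1}\ll T\ll\min\{(\rho\ell)^{-2},N/\ell^3\}$, then*

$$\frac{\mathcal E(\hat F^{\rm Merge})}{\sigma_\gamma^2}\to\frac1K,\qquad \frac{\mathcal E(\hat F^{\rm Ens})}{\mathcal E(\hat F^{\rm Merge})}\to1,\qquad \frac{\|\hat F^{\rm Merge}-\hat F^{\rm Ens}\|_{(0)}}{\sigma_\gamma}\to0 .$$

*This remains true if the stopping iterations are chosen by validation as in Theorem 2(c).*

The transition therefore occurs at $T=1/\rho$, up to logarithmic factors. As an example, take $p=N$, $\rho=N^{-1/2}$ and $T=N^a$. Merged boosting pools for $0<a<1/2$ and ensembles for $1/2<a<1$.

The condition $S^2=O(\sigma_\gamma^2)$ is preserved when $G$ is multiplied by an arbitrarily large factor. For linear learners, the error ratio in that limit settles at a constant that is typically below one (Shyr et al., 2022, Corollary 1). For boosted trees in regime (b), the limit is one.

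No method improves on $\sigma_\gamma^2/K$ uniformly in $f$, even with study labels. To see this, let the $\gamma_k$ be normal and let $f=h^T\beta$. The data depend on $\beta$ only through the vectors $\beta+\gamma_k$. Under a $N(0,cI)$ prior, the covariance of $\beta$ given these vectors tends to $G/K$ as $c\to\infty$. Hence $\sup_\beta\mathcal E\ge\sigma_\gamma^2/K$.

Theorem 2(a) includes the case $\rho=0$. If $P_k=P$ and the study sizes are unequal, removing the batch effects perfectly thus *increases* the limiting excess error of merged boosting, from $\sigma_\gamma^2/K$ to $\sigma_\gamma^2\sum_k\pi_k^2$.

### 3.3 Consistent learners

Suppose now that $P_k=P=N(0,I_p)$. Given the batch effects and random effects, the regression function of the merged population is

$$F_\infty(x)=\sum_k\omega_k(x)f_k(x-\mu_k),\qquad \omega_k(x)=\frac{\pi_ke^{-|x-\mu_k|^2/2}}{\sum_l\pi_le^{-|x-\mu_l|^2/2}} .$$

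This is a distribution-weighted combination in the sense of Mansour, Mohri and Rostamizadeh (2008). Call a merged learner *consistent* if its $L^2$ distance from $F_\infty$, under the merged predictor distribution, tends to zero in probability as $N\to\infty$ with the rest of the model fixed.

**Theorem 3.** *Suppose that (1) and Assumption 2 hold, with $P_k=P=N(0,I_p)$, $p\ge3$ and $0<\rho\le1$. Every consistent learner satisfies*

$$\liminf_{N\to\infty}\mathcal E(\hat F^{\rm Merge})\ge\sigma_\gamma^2-C\,{\rm tr}(G)\Big(\frac1{\sqrt{p\rho}}+\sqrt\rho\Big),$$

*where $C$ depends only on $L,K,Q$. Algorithm 1 with the best tree rule is consistent if $d\ge p$, $T\to\infty$ and $T\ell^3/N\to0$.*

The value $\sigma_\gamma^2$ is the excess error of the single function $f_1$. For weak batch effects on many predictors, a consistent learner therefore loses a factor of $K$ against trees of depth two. Both are asymptotically accurate on every training study. On a new study, however, $F_\infty$ gives almost all its weight to one training study for each individual.

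## 4. Discussion

Merging and ensembling can be two ways of computing the same predictor. With weak batch effects on many predictors, boosted trees learn the study-specific relationships from the merged data and average them with equal weights. The length of training and the complexity of the fit determine whether this happens. There is no conflict with the simulations of Shyr et al. (2022), which use ten standardized predictors. Our results show that the linear proxy cannot be carried over to high-dimensional data with residual batch effects.

The results have several limits. Normality of the batch effects enters through the independence of their mean and their contrasts, and we make no claim for other distributions. Theorem 1 covers top-down CART splits, but the guarantee in Theorem 2 that each study is fitted separately is proved only for the two rules of Algorithm 1. The exponent $\kappa$ is small, and we have not examined numerically how large a problem must be for the regimes to separate. Finally, Corollary 1 is a first-order statement. It leaves room for differences between the strategies on the scale of the estimation error, and it does not describe the path near $T=1/\rho$.

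## 5. Appendix

Constants $C$ may change from line to line. They depend only on the quantities named in the statement being proved.

### Proof of Theorem 1

Trees are discontinuous, so $F(Z_0+b)$ is not differentiable in $b$ in mean square. We instead compare studies through an isometry that is smooth in $b$. It is a coordinate-wise version of the transport of square-root densities used in information geometry (see Pistone, 2013).

Write $|F|_b^2=\int F(z+b)^2dP(z)$ and $F^b=F(\cdot+b)$. Let $\mathcal H$ be the $L^2$ space of the law of $\xi$ times Lebesgue measure on $\mathbb R^p$.

**Lemma 1.** *Under Assumption 1, there are linear maps $U_{a,b}$, for $a,b\in\mathbb R^p$, from bounded measurable functions to $\mathcal H$ with the following properties. Here $\partial_j$ denotes differentiation in $b_j$.*

1. $\|U_{a,b}F\|_{\mathcal H}=|F|_b$.
2. $\|U_{a,a}F-U_{a,b}F\|_{\mathcal H}=\|U_{0,a-b}F^b-U_{0,0}F^b\|_{\mathcal H}$.
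3. $\|U_{a,b+v}F-U_{a,b}F-\sum_jv_j\,\partial_jU_{a,b}F\|_{\mathcal H}\le Cd^2V_d(F)\max_jv_j^2$.
4. $\sum_j\|\partial_jU_{0,0}F\|^2_{\mathcal H}\le Cd\,V_d(F)\,|F|_0$.

*Proof.* Fix $\xi$ and one coordinate, with conditional density $q$. Put $\psi=\sqrt q$ and $\psi_a=\psi(\cdot-a)$ for real $a$. We have

$$\psi'=\frac{q'}{2q}\psi,\qquad \psi''=\Big(\frac{q''}{2q}-\frac{q'^2}{4q^2}\Big)\psi .$$

Both have $L^2(\mathbb R)$ norm at most $C$. Hence $a\mapsto\psi_a$ is a twice continuously differentiable curve of unit vectors in $L^2(\mathbb R)$, with both derivatives bounded by $C$. Using matrix notation for rank-one operators, define

$$O_{a,b}=I-\frac{(\psi_a+\psi_b)(\psi_a+\psi_b)^T}{1+\langle\psi_a,\psi_b\rangle}+2\psi_a\psi_b^T .$$

This is the product of the reflections in the hyperplanes orthogonal to $\psi_a$ and to $\psi_a+\psi_b$, so it is orthogonal. Directly from the formula,

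$$O_{a,b}\psi_b=\psi_a,\qquad O_{a,a}=I,\qquad O_{a,b}^{-1}=O_{a,b}^T=O_{b,a}.$$

The denominator is at least one because $\psi>0$. The first two derivatives of $O_{a,b}$ in $b$ therefore have operator norm at most $C$.

Now restore the coordinate index as a superscript. For $a,b\in\mathbb R^p$, put

$$\Psi_b(x)=\prod_j\psi^j_{b_j}(x_j),\qquad \mathbf O_{a,b}=\bigotimes_jO^j_{a_j,b_j},\qquad U_{a,b}F=\mathbf O_{a,b}(F\Psi_b),$$

separately for each $\xi$. Property 1 holds because $\mathbf O_{a,b}$ is orthogonal and $\Psi_b^2$ is the conditional density of $Z_0+b$.

For property 2, apply $\mathbf O_{b,a}$ to $U_{a,a}F-U_{a,b}F$. The result is $U_{b,a}F-U_{b,b}F$. Then substitute $x+b$ for $x$.

For property 3, consider a box $A$ that restricts $x_j$ to an interval $I_j$ for $j\in J$, where $|J|\le d$. Then $U_{a,b}1_A$ is a tensor product. Its factors for $j\notin J$ are the unit vectors $\psi^j_{a_j}$, which do not depend on $b$. Its factors for $j\in J$ are $O^j_{a_j,b_j}(1_{I_j}\psi^j_{b_j})$. Each of these has norm at most one, and its first two derivatives in $b_j$ have norm at most $C$. The second derivative of $U_{a,b}1_A$ in direction $v$ thus has norm at most $Cd^2\max_jv_j^2$. Apply Taylor's formula, and integrate over a representation of $F$ and over $\xi$.

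For property 4, fix $\xi$. Let $E_j$ integrate out $x_j$ against its conditional density $q_j$, and put $H_j=F-E_jF$. The function $E_jF$ does not depend on $x_j$, so $U_{0,b}E_jF$ does not depend on $b_j$. Hence

$$\partial_jU_{0,0}F=\partial_jU_{0,0}H_j=(\partial_j\mathbf O_{0,0})(H_j\Psi_0)-\frac{q_j'}{2q_j}H_j\Psi_0 .$$

By Cauchy–Schwarz and Assumption 1, its squared norm at this $\xi$ is at most

$$C\,E\big[H_j^2\{1+(q_j'/q_j)^2\}\mid\xi\big]\le C\sup|H_j|\;E[H_j^2\mid\xi]^{1/2}\le C\sup|H_j|\;E[F^2\mid\xi]^{1/2},$$

where the functions are evaluated at $Z_0$. Each box involves at most $d$ coordinates, so $\sum_j\sup|H_j|\le dV_d(F)$. Sum over $j$, average over $\xi$ and use Jensen's inequality. ∎

For random elements of $\mathcal H$, write $\|\cdot\|=(E\|\cdot\|_{\mathcal H}^2)^{1/2}$. Abbreviate $U_b=U_{\mu_0,b}$ and $\hat F=\hat F^{\rm Merge}$. Recall that a centered normal vector $v$ with coordinate variances at most $2\rho$ satisfies $\|\max_jv_j^2\|\le C\rho\log(2p)$.

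Let $(F,b)$ be either $(\hat F,\bar\mu)$ or $(\hat F_k,\mu_k)$, and put $v=\mu_0-b$. In both cases $v$ is centered normal with covariance at most $2\rho I$, and it is independent of $(F^b,B)$. This follows from (I), using in the first case that the mean of a normal sample is independent of its contrasts.

Apply property 2 and then property 3 at the origin. The Taylor remainder has norm at most $C\Delta$. By independence and property 4, the linear term satisfies

$$\Big\|\sum_jv_j\,\partial_jU_{0,0}F^b\Big\|^2\le2\rho\sum_j\|\partial_jU_{0,0}F^b\|^2\le C\rho d\,E\big[B\,|F|_b\big].$$

Therefore

$$\|U_{\mu_0}F-U_bF\|\le C\Delta+C\big(\Delta\,\big\||F|_b\big\|\big)^{1/2}. \tag{4}$$

Next apply property 3 at $b=\bar\mu$ with $v=\mu_k-\bar\mu$, and average over $k$. The linear terms cancel, which gives

$$\Big\|U_{\bar\mu}\hat F-\frac1K\sum_kU_{\mu_k}\hat F\Big\|\le C\Delta. \tag{5}$$

By (5) and property 1, $\||\hat F|_{\bar\mu}\|\le s+C\Delta$. Also $\||\hat F_k|_{\mu_k}\|\le s$. The right side of (4) is thus at most $C(\Delta+\sqrt{s\Delta})$ in every case. Finally, write

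$$
\begin{aligned}
U_{\mu_0}(\hat F-\hat F^{\rm Ens})={}&\frac1K\sum_kU_{\mu_k}(\hat F-\hat F_k)+\big(U_{\mu_0}\hat F-U_{\bar\mu}\hat F\big)\\
&+\Big(U_{\bar\mu}\hat F-\frac1K\sum_kU_{\mu_k}\hat F\Big)+\frac1K\sum_k\big(U_{\mu_k}\hat F_k-U_{\mu_0}\hat F_k\big).
\end{aligned}
$$

Take norms. Use property 1 for the left side and the first sum, and (4) and (5) for the other terms. ∎

### Proof of Proposition 1

Put $\delta=\mu_1-\bar\mu\sim N(0,\rho I/2)$. Let $a=E[{\rm sgn}(\delta_1)\,{\rm sgn}(Z_{01}+\delta_1)]$, with ${\rm sgn}(0)=-1$. Then $a=E|2\Phi(\delta_1)-1|\ge\sqrt\rho/C$, where $\Phi$ is the standard normal distribution function. Define

$$u(x)=\frac1{pa}\sum_j{\rm sgn}(\delta_j)\,{\rm sgn}(x_j-\bar\mu_j),\qquad \hat F^{\rm Merge}=1-u^2,\qquad \hat F_1=\hat F_2=0 .$$

Condition (I) holds, and $V_2(\hat F^{\rm Merge})\le1+4/a^2\le C/\rho$. For $k=1,2,0$, the variable $u(Z_0+\mu_k)$ is an average of $p$ i.i.d. terms bounded by $1/a$. Their means are $1$, $-1$ and $0$, respectively. Since $pa^2\to\infty$, Hoeffding's inequality gives convergence to these means in $L^4$. ∎

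### Proof of Proposition 2

If $H$ is quadratic with Hessian $A$, then

$${\rm Var}_k(H)=\nabla H(\mu_k)^T\Sigma_k\nabla H(\mu_k)+\tfrac12{\rm tr}\big((A\Sigma_k)^2\big).$$

This is within constant factors of $|\nabla H(\mu_k)|^2+{\rm tr}(A^2)$. All the differences in the statement have the same Hessian $A$, that of $\hat F^{\rm Merge}$. Since $\nabla\hat F^{\rm Merge}$ is affine and each $\nabla\hat F_k$ is constant,

$$\nabla(\hat F^{\rm Merge}-\hat F^{\rm Ens})(\mu_0)=\frac1K\sum_k\nabla(\hat F^{\rm Merge}-\hat F_k)(\mu_k)+A(\mu_0-\bar\mu).$$

By (I), $A$ is independent of $\mu_0-\bar\mu$, so $E|A(\mu_0-\bar\mu)|^2\le2\rho\,E\,{\rm tr}(A^2)$. The claim follows by convexity of the squared norm. ∎

### Proof of Theorem 2

We need two lemmas. The first adapts the analysis of greedy algorithms by DeVore and Temlyakov (1996) and Temlyakov (2000).

**Lemma 2.** *Let $a_m\ge0$, $b_0>0$ and $\theta\ge1$. Suppose that, for $m<M$,*

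$$x_{m+1}\le x_m-\eta a_m^2,\qquad x_m\le a_mb_m,\qquad b_{m+1}=b_m+\theta\eta a_m .$$

*If $x_M>0$, then $x_M^{1+2\theta}\le x_0^{2\theta}b_0^2/(\eta M)$.*

*Proof.* The sequence $x_m$ is nonincreasing, hence positive. With $y=\eta a_m/b_m$, we have $x_{m+1}\le x_m(1-y)$ and $b_{m+1}=b_m(1+\theta y)$. Since $(1-y)^\theta(1+\theta y)\le1$, the product $x_m^\theta b_m$ is nonincreasing. Thus $b_m\le b_0(x_0/x_M)^\theta$ for $m\le M$.

Also $x_{m+1}\le x_m-\eta x_m^2/b_m^2$, which implies $1/x_{m+1}\ge1/x_m+\eta/b_m^2$. Summing gives $1/x_M\ge\eta Mb_0^{-2}(x_M/x_0)^{2\theta}$. ∎

Let $\bar P=\sum_k\pi_k{\rm Law}(Z_{1k}+\mu_k\mid\mu)$ be the merged predictor distribution, and let $P_N$ be its empirical version. Part (ii) below is a bound of the type studied by Srebro, Sridharan and Tewari (2010). We prove it by the sampling argument of Schapire et al. (1998).

**Lemma 3.** *Condition on the batch effects and the random effects.*

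*(i) If the pairs $(X_i,\zeta_i)$, $i\le N$, are independent, then*

$$E\sup_A\big(\langle\zeta,1_A\rangle_N-E\langle\zeta,1_A\rangle_N\big)^2\le\frac{C\ell}N\,E\|\zeta\|_N^2,$$

*where $A$ ranges over boxes of order $d$.*

*(ii) There is a variable $\Xi\in[0,1]$, determined by the sample predictors and the batch effects, with conditional mean at most $C\ell^3/N$, such that*

$$\int H^2d\bar P\le C\|H\|_N^2+\Xi\,V_d(H)^2\quad\text{whenever }V_d(H)<\infty .$$

*Proof.* Boxes of order $d$ cut out at most $e^{C\ell}$ subsets of any $2N$ points. Part (i) follows by symmetrization and the maximal inequality for finitely many Rademacher sums.

For (ii) we use the Vapnik–Chervonenkis relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) in the following form. Suppose a class of sets cuts out at most $\mathcal N$ subsets of any $2n$ points. For an i.i.d. sample of size $n$, with probability at least $1-\delta$, every set in the class has probability at most twice its empirical frequency plus $4\log(4\mathcal N/\delta)/n$.

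By scaling, take $V_d(H)<1$. For a dyadic level $y\in[1/N,1]$, let $m=\lceil32\log(2N)/y^2\rceil$. The function $H$ is the mean of a random function equal to $0$ or to $\pm1_A$ for a box $A$. Let $\tilde H$ be the average of $m$ independent copies. By Hoeffding's inequality, at each $x$ the event $|\tilde H(x)-H(x)|>y/4$ has probability at most $1/N$.

The class of all possible sets $\{|\tilde H|>3y/4\}$ has $\mathcal N\le e^{Cm\ell}$. Apply the relative deviation inequality with $\delta=N^{-3}$ to each study and each level, and then average over $\tilde H$. Outside an event of probability $C/N^2$, we obtain for all $H$ and $y$

$$\bar P(|H|>y)\le2P_N(|H|>y/2)+\frac{C\ell^2}{y^2N}.$$

Pointwise, $H^2\le4N^{-2}+4\sum_yy^21\{|H|>y\}$ and $\sum_yy^21\{|H|>y/2\}\le6H^2$. There are at most $C\ell$ levels, so $\int H^2d\bar P\le C\|H\|_N^2+C\ell^3/N$. Since $|H|\le1$, we may take $\Xi=\min(1,C\ell^3/N)$ outside the exceptional event and $\Xi=1$ on it. ∎

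We also record a continuity bound. Assumption 1 gives $\sup q\le\int|q'|\le C$, so $P$ and the $P_k$ have bounded marginal densities. Let $Z$ have one of these laws. Let $v$ be independent and centered normal, with coordinate variances at most $2\rho$. Any fixed threshold separates $Z_j$ from $Z_j+v_j$ with probability at most $C\sqrt\rho$. Minkowski's inequality then gives

$$E|F(Z+v)-F(Z)|^c\le C\,V_1(F)^c\sqrt\rho\qquad(c=1,2). \tag{6}$$

Algorithm 1 commutes with rescaling of the outcome, so assume $S=1$. Put

$$W=V_1(f)+L\sum_{k=1}^K|\gamma_k|_1+\|\epsilon\|_N .$$

Then $\|Y\|_N\le W$, $V_1(f_k)\le W$ and $EW^2\le C$. Moreover, $W$ is independent of the predictors and the batch effects.

**Step 1: size of the iterates.** Any fitted tree satisfies $\langle r,g\rangle_N=\Gamma$ and $\|g\|_N^2\le\Gamma$. It has at most $2^d$ leaves, and its squared leaf values sum to at most $\Gamma/\lambda$. Its absolute leaf values therefore sum to at most $(2^d\Gamma/\lambda)^{1/2}$. Expanding the square gives

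$$\|r_{m+1}\|_N^2\le\|r_m\|_N^2-\eta\Gamma_m,\qquad\text{so}\qquad \eta\sum_m\Gamma_m\le\|Y\|_N^2. \tag{7}$$

Cauchy–Schwarz now yields (3). In particular, all iterates and all $f_k$ have $V_d\le B:=C\sqrt T\,W$.

**Step 2: a comparison function.** We choose targets $\tilde f_k$ and a function $F^*$ that depend only on the random effects and the batch effects. For any random function $F$, define

$${\rm err}(F)=\sum_k\pi_k\,E\int\big(F(z+\mu_k)-\tilde f_k(z)\big)^2dP_k(z).$$

In case (a), take $\tilde f_k=F^*=f_\pi$. By (6), ${\rm err}(F^*)\le C\sqrt\rho$.

In case (b), take $\tilde f_k=f_k$ and $R=(T\rho)^{1/6}\ge1$. Let $\varphi$ clip its argument to $[-R,R]$, so that

$$\varphi(x)=\frac12\int_{-R}^R\big(1\{x>t\}-1\{x\le t\}\big)\,dt. \tag{8}$$

Define

$$u_l(x)=\frac1{p\rho}\sum_j\mu_{lj}\,\varphi(x_j),\qquad F^*=f+\sum_{l=1}^Ku_l\;h^T\gamma_l .$$

We claim that $u_l$ approximates the indicator of study $l$. Let $X=Z+\mu_k$ with $Z\sim P_k$, and note that $EX_j^2\le C$.

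- If $l\ne k$, then $\mu_l$ is independent of $X$, and $Eu_l(X)^2\le C/(p\rho)$.
- If $l=k$, the terms $\mu_{kj}\varphi(X_j)$ are independent given $Z$, and each has unconditional second moment at most $C\rho$. So $E\,{\rm Var}(u_k(X)\mid Z)\le C/(p\rho)$. Gaussian integration by parts gives $1-E[u_k(X)\mid Z]=p^{-1}\sum_j\Pr(|X_j|\ge R\mid Z)$. This quantity lies in $[0,1]$ and has mean at most $C/R^2$.

Now $F^*(X)-f_k(X)=\sum_l(u_l(X)-1\{l=k\})\,h(X)^T\gamma_l$, and $|h^T\gamma_l|\le W$. Together with (6), this gives

$${\rm err}(F^*)\le C\Big(\frac1{p\rho}+\frac1{R^2}+\sqrt\rho\Big). \tag{9}$$

By (8), $V_2(F^*)\le B^*:=W\{1+2R(p\rho)^{-1}\sum_l|\mu_l|_1\}$, and $EB^{*2}\le CR^2/\rho\le CT$. In case (a), put $B^*=W$.

**Step 3: training error.** Let $D(F)=\|Y-F\|_N^2-\|Y-F^*\|_N^2$. By convexity,

$$D(\hat F_{(m)})\le2\langle r_m,F^*\rangle_N-2\langle r_m,\hat F_{(m)}\rangle_N. \tag{10}$$

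Let $\Gamma_m(j,t)$ be the largest gain for $r_m$ among trees of depth at most $d$ whose root splits $x_j$ at $t$. Let $w_j$ be the Cauchy density centered at $\bar X_j$, and put

$$\bar\Gamma_m=\frac1p\sum_j\int\Gamma_m(j,t)\,w_j(t)\,dt,\qquad a_m=(E\Gamma_m)^{1/2}.$$

Under either rule, $E\bar\Gamma_m\le a_m^2$. If $A$ is a leaf of any such tree with root $(j,t)$, then

$$\langle r_m,1_A\rangle_N^2\le(1+\lambda)\,\Gamma_m(j,t). \tag{11}$$

We first bound $\langle r_m,F^*\rangle_N$. Since $d\ge2$, inequality (11) applies to the intersection of either side $A'$ of the root split with any box of order one. Hence $|\langle r_m,1_{A'}H\rangle_N|\le CV_1(H)\,\Gamma_m(j,t)^{1/2}$ for every $H$.

Adding the two sides and averaging over $(j,t)$ gives $|\langle r_m,H\rangle_N|\le CV_1(H)\bar\Gamma_m^{1/2}$. This handles $f$ and $f_\pi$. For the remaining terms in case (b), use (8), Cauchy–Schwarz and the bound $\int_{-R}^Rdt/w_j(t)\le CR^3(1+\bar X_j^2)$:

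$$
\begin{aligned}
|\langle r_m,u_l\,h^T\gamma_l\rangle_N|&\le\frac{CW}{p\rho}\sum_j|\mu_{lj}|\int_{-R}^R\Gamma_m(j,t)^{1/2}dt\\
&\le\frac{CWR^{3/2}}\rho\Big\{\frac1p\sum_j\mu_{lj}^2(1+\bar X_j^2)\Big\}^{1/2}\bar\Gamma_m^{1/2}.
\end{aligned}
$$

The expression in braces has mean at most $C\rho$ and is independent of $W$. By Cauchy–Schwarz, $2E\langle r_m,F^*\rangle_N\le b_0a_m$, where $b_0=C$ in case (a) and $b_0=CR^{3/2}\rho^{-1/2}$ in case (b).

We next show that

$$E|\langle r_m,\hat F_{(m)}\rangle_N|\le Ca_m\,\eta\sum_{i<m}a_i+C\iota\sqrt\eta. \tag{12}$$

Under the best tree rule, (11) and Step 1 give $|\langle r_m,g_i\rangle_N|\le C(\Gamma_m\Gamma_i)^{1/2}$, and (12) follows.

Under the random root rule, let $g_i^{j,t}$ be the tree that would be fitted at iteration $i$ with root $(j,t)$. Let $\bar g_i$ be its average over the law of the root. The same two facts give

$$|\langle r_m,g_i^{j,t}\rangle_N|\le C\{\Gamma_m(j,t)\Gamma_i(j,t)\}^{1/2},\qquad\text{so}\qquad E|\langle r_m,\bar g_i\rangle_N|\le Ca_ma_i .$$

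Given the data, the vectors of fitted values $g_i-\bar g_i$ are martingale differences. By (7),

$$E\Big\|\eta\sum_{i<m}(g_i-\bar g_i)\Big\|_N^2\le\eta^2\sum_{i<m}a_i^2\le C\eta .$$

Since $\|r_m\|_N\le W$, inequality (12) follows in this case too.

Put $x_m=ED(\hat F_{(m)})-C\iota\sqrt\eta$. By (7), (10) and (12), the hypotheses of Lemma 2 hold with a constant $\theta$, and $x_0\le C$. Let $\kappa=1/(2+4\theta)\le1/6$. Then

$$ED(\hat F_{(M)})\le C(b_0^2/T)^{2\kappa}+C\iota\sqrt\eta. \tag{13}$$

The first term is at most $CT^{-\kappa}$ in case (a). In case (b), $b_0^2/T=C(T\rho)^{-1/2}$, so it is at most $C(T\rho)^{-\kappa}$.

**Step 4: error within the training studies.** Let $F$ be any random function with $V_d(F)\le B$, and put $H=F-F^*$. Write $Y-F^*(X)=\zeta+\zeta'$, where

$$\zeta_{ik}=\epsilon_{ik}+(f_k-\tilde f_k)(Z_{ik}),\qquad \zeta'_{ik}=\tilde f_k(Z_{ik})-F^*(X_{ik}).$$

Then $E\|\zeta'\|_N^2={\rm err}(F^*)$. Put $\vartheta=\|\sup_A|\langle\zeta,1_A\rangle_N|\,\|$, with $A$ ranging over boxes of order $d$.

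In case (b), $\zeta=\epsilon$, and Lemma 3(i) gives $\vartheta\le C\sqrt{\ell/N}$. In case (a), $\sum_k\pi_k(f_k-f_\pi)=0$. The conditional mean of $\langle\zeta,1_A\rangle_N$ therefore equals

$$\sum_k\pi_k\int(f_k-f_\pi)(z)\,\{1_A(z+\mu_k)-1_A(z)\}\,dP(z).$$

The marginal densities are bounded, so this is at most $CW\max_{k,j}|\mu_{kj}|$ in absolute value. Thus $\vartheta\le C\sqrt{\ell/N}+C\sqrt{\rho\ell}$ in case (a).

Expanding the square in the definition of $D$ gives

$$
\begin{aligned}
\|H\|_N^2&=D(F)+2\langle\zeta+\zeta',H\rangle_N\\
&\le D(F)+2(B+B^*)\sup_A|\langle\zeta,1_A\rangle_N|+2\|\zeta'\|_N^2+\tfrac12\|H\|_N^2 .
\end{aligned}
$$

Take expectations and apply Lemma 3(ii). We have $E(B+B^*)^2\le CT$, and $B+B^*$ is independent of $\Xi$ given the batch effects. Since ${\rm err}(F)\le2E\int H^2d\bar P+2\,{\rm err}(F^*)$, we obtain

$${\rm err}(F)\le C\Big\{(ED(F))_++{\rm err}(F^*)+\sqrt T\,\vartheta+T\ell^3/N\Big\}. \tag{14}$$

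Insert (13) and the bounds of Step 2. In case (a), use $\sqrt\rho\le\ell\sqrt{T\rho}$. In case (b), use $\sqrt\rho\le\rho\sqrt T$ and $R^{-2}\le(T\rho)^{-\kappa}$. It follows that ${\rm err}(\hat F_{(M)})$ is at most the right side of the corresponding part of Theorem 2.

For part (c), let $D'$ be the analogue of $D$ on the validation sample. By the definition of $\hat M$ and the conditional independence of that sample,

$$ED'(\hat F_{(\hat M)})\le ED'(\hat F_{(M)})={\rm err}(\hat F_{(M)})-{\rm err}(F^*).$$

The proof of (14) applies to the validation sample with the same $B$. So ${\rm err}(\hat F_{(\hat M)})$ satisfies the same bound, with a larger constant.

**Step 5: the test study.** Let $F$ be $\hat F_{(M)}$, or $\hat F_{(\hat M)}$ in part (c). Apply Theorem 1 with $\hat F^{\rm Merge}=F$ and $\hat F_k=\tilde f_k(\cdot-\mu_k)$. Condition (I) holds, $B$ is a function of $\mathcal D$, and $\Delta\le C\ell\rho\sqrt T\le C$.

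Assumption 2 gives $\|F-\hat F_k\|_{(k)}^2\le L^2\,{\rm err}(F)$. Step 4 gives ${\rm err}(F)\le C$, so $s\le C$. Therefore

$$\Big\|F(X_0)-\frac1K\sum_k\tilde f_k(Z_0+\mu_0-\mu_k)\Big\|^2\le C\,{\rm err}(F)+C\ell\rho\sqrt T .$$

By (6), removing the shifts $\mu_0-\mu_k$ adds at most $C\sqrt\rho$ to the bound. The average $K^{-1}\sum_k\tilde f_k$ equals $f_\pi$ in case (a) and $\bar f$ in cases (b) and (c). In case (a), also use $\ell\rho\sqrt T\le\ell\sqrt{T\rho}$. ∎

### Proof of Corollary 1

In each regime, the relevant bound of Theorem 2 is $o(\sigma_\gamma^2)$. The limits for merging follow from the triangle inequality and Section 2.4. For the ensemble, apply Theorem 2(b) or (c) to each study with $K=1$. This gives $\|\hat F_k(X_0)-f_k(Z_0)\|=o(\sigma_\gamma)$. Averaging over $k$ gives $\|\hat F^{\rm Ens}(X_0)-\bar f(Z_0)\|=o(\sigma_\gamma)$, and the remaining limits follow. ∎

### Proof of Theorem 3

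Given the batch effects, the law of $X_0$ is absolutely continuous with respect to $\bar P$. Consistency thus implies $\hat F^{\rm Merge}(X_0)\to F_\infty(X_0)$ in probability. Apply Fatou's lemma, and keep only the variance due to the independent $\gamma_k$:

$$\liminf_N\mathcal E(\hat F^{\rm Merge})\ge\mathcal E(F_\infty)\ge E\sum_k\omega_k(X_0)^2\,h(X_0-\mu_k)^TG\,h(X_0-\mu_k).$$

The function $h$ is bounded. By (6) with $c=1$, replacing $X_0-\mu_k$ by $Z_0$ changes the last expression by at most $C\,{\rm tr}(G)\sqrt\rho$. Since $\sum_k\omega_k^2=1-\sum_{k\ne l}\omega_k\omega_l$, it remains to show that $E[\omega_k(X_0)\omega_l(X_0)]\le C/\sqrt{p\rho}$ for $k\ne l$.

Put $\Lambda=\log\{\omega_k(X_0)/\omega_l(X_0)\}$. Then $\omega_k\omega_l\le e^\Lambda/(1+e^\Lambda)^2$, and this function of $\Lambda$ integrates to one over the real line. Given the batch effects, $\Lambda$ is normal with standard deviation $|\mu_k-\mu_l|$. Its density is therefore at most $|\mu_k-\mu_l|^{-1}$. Hence

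$$E[\omega_k\omega_l]\le\big(E|\mu_k-\mu_l|^{-2}\big)^{1/2}=\{2\rho(p-2)\}^{-1/2},$$

which proves the lower bound.

For the last assertion, condition on the batch effects and the random effects. When $d\ge p$, the boxes include all orthants, so their indicators span a dense subspace of $L^2(\bar P)$. Put $\tilde f_k=F_\infty(\cdot+\mu_k)$. Choose a finite combination $F^*$ of box indicators with ${\rm err}(F^*)$ arbitrarily small.

Every box is a leaf of a tree of depth at most $d$. Under the best tree rule, (13) therefore holds with $b_0=C(1+V_d(F^*))$. In Step 4, $E\langle\zeta,1_A\rangle_N=0$ for every box, because $F_\infty$ is the merged regression function. So $\vartheta=O(\sqrt{\ell/N})$. Inequality (14) now gives $\limsup_N{\rm err}(\hat F_{(M)})\le C\,{\rm err}(F^*)$, with $C$ independent of $F^*$. Consistency follows. ∎
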